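\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\bk}[1]{\left[#1\right]}

\title{On the robustness of posterior means to misspecified noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Let $X = \theta + \sigma Z$, where $\theta \sim G_0$ and the noise $Z \sim F$ is
independent of $\theta$. A Bayesian estimates $\theta$ under squared error, but she is
mistaken on two counts: her prior is $G_1$ rather than $G_0$, and she takes $Z$ to be
standard Gaussian. She therefore reports $m_{G_1,\sigma}(X)$, where
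\[
m_{G,\sigma}(x) \equiv \frac{1}{B_{G,\sigma}(x)} \int t\, e^{(xt - t^2/2)/\sigma^2}\,G(dt),
\qquad
B_{G,\sigma}(x) \equiv \int e^{(xt - t^2/2)/\sigma^2}\,G(dt),
\]
and her risk is
\[
R_F(G_1,\sigma;G_0) \equiv \E\bk{(m_{G_1,\sigma}(\theta + \sigma Z) - \theta)^2}.
\]
If both priors are centered with variance at most $V$, then ignoring the data costs at most
$V$. When $F$ really is standard Gaussian, \citet{chen2023} shows that using the data cannot
be arbitrarily worse. The risk is bounded uniformly in $G_0, G_1, \sigma$, provided that the
tails of $G_1$ are at most $Cs^{-k}$ for some fixed $C$ and $k > 2$. For which noise
distributions $F$ does this guarantee survive?

This note shows that, for every $k \ge 2$, it survives if and only if
\begin{equation}
\label{eq:W}
W_k(F) \equiv \sup_{z > 0}\, e^{z^2/k}\, \P(|Z| \ge z) < \infty.
\end{equation}
The tail index of the prior thus measures exactly how wrong the likelihood may be. For
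instance, if $Z \sim \Norm(0,\rho)$, so that the noise variance is understated by a factor
$\rho$, the risk is uniformly bounded if and only if $\rho \le k/2$.\footnote{At $k = 2$ the
tail condition follows from the variance bound. The case $k = 2$, $\rho = 1$ is therefore
the statement announced in the first version of \citet{chen2023} and withdrawn in its
revision. The tail condition is not needed when the likelihood is correct, but it cannot be
dropped for any $\rho > 1$.}

We derive \eqref{eq:W} from a more general formula. Lemma~\ref{lemma:pointwise} bounds the
posterior mean pointwise, and Theorem~\ref{thm:formula} uses it to compute the worst-case
risk, up to absolute constants, for arbitrary noise and a broad family of tail conditions.
Theorem~\ref{thm:power} specializes the formula to polynomial tails. We then fix the noise
and characterize the individual priors that are robust to it. Theorem~\ref{thm:window} does
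so for an understated variance. Theorem~\ref{thm:plugin} does so for a standard error
estimated with $\nu$ degrees of freedom, in which case a prior is robust if and only if
$\E_{G_1} \exp(c|\theta|^{4/\nu}) < \infty$ for some $c > 0$.

The question matters for empirical Bayes. \citet{chen2024} proves a worst-case guarantee of
the same kind for a misspecified prior (Theorem 4), treats estimated standard errors as
exact, and leaves robustness to non-Gaussian noise for future work (Remark 2).
\citet{cdi2026} quantify how guarantees for nonparametric empirical Bayes degrade under
approximate normality. There the prior is learned from data, whereas here it is wrong and the
bound must hold at every noise level. Oracle inequalities for exponential weights
\citep{leung2006, dalalyan2008} bound $R_F$ when the variance is sufficiently
\emph{over}stated, for example when $\rho \le 1/2$. The role of the relative tails of prior
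and likelihood as $x \to \infty$ goes back at least to \citet{dawid1973}. We know of no
earlier necessary and sufficient condition for a uniform risk bound.

Rescaling both priors and $\sigma$ by a common factor multiplies the risk by its square, so
we set $V = 1$. Let $\cM$ be the set of priors with mean zero and variance at most one, and
for $k \ge 2$ let
\[
\cM_k \equiv \{G \in \cM : G(|\theta| > s) \le s^{-k} \text{ for all } s \ge 1\}.
\]
Note that $\cM_2 = \cM$. For any $(V, C)$, the class of priors $G_1$ in \citet{chen2023} lies
between two rescaled copies of $\cM_k$. Throughout, $c$ and $C$ are positive constants that
may change from line to line. They are absolute unless a subscript or the text says
otherwise, and $a \asymp b$ means $cb \le a \le Cb$, where both sides may be infinite.

To describe general tail conditions, call $h : [0,\infty) \to [0,\infty)$ a \emph{tail
exponent} if $h = 0$ on $[0,1]$, the map $u \mapsto h(e^u)$ is convex on $\R$, and $h(s) \ge
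2\log s$. Polynomial, lognormal, and Weibull tails are all of this form. By convexity,
\begin{equation}
\label{eq:h}
h(s) - h(r) \ge 2\log(s/r) \quad\text{and}\quad h(r^\kappa) \le \kappa h(r)
\qquad \text{for } 1 \le r \le s,\ 0 \le \kappa \le 1.
\end{equation}
Let $\cG_h$ be the set of all priors with $G(|\theta| > s) \le e^{-h(s)}$ for every $s$. The
risk over $\cG_h$ is governed by
\[
S_\sigma(z) \equiv \max\{s \ge 0 : \psi_z(s/\sigma) \ge h(s)\},
\qquad \psi_z(u) \equiv |z|u - u^2/2.
\]
This is the largest distance at which an atom of mass $e^{-h(s)}$ has as much posterior
weight as a unit mass at the origin, once $X = \sigma z$ is observed. It is nondecreasing in
$|z|$ and satisfies
\begin{equation}
\label{eq:S_trivial}
S_\sigma(z) \le 2\sigma|z| \quad\text{and}\quad h(S_\sigma(z)) \le z^2/2.
\end{equation}
The second inequality is the familiar bound $e^{z^2/2}$ on a Gaussian Bayes factor
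\citep{els1963}.

As in \citet{chen2023}, we control posterior tail probabilities by bounding their numerator
and denominator separately. The new step is to compare noise levels. A region that receives
only a small posterior probability at level $\sigma$ is charged to $S_{\sigma'}$ at a smaller
level $\sigma'$.

\begin{lemma}
\label{lemma:pointwise}
Let $h$ be a tail exponent and $A \ge 1$. Suppose that $G([-2,2]) \ge 1/2$ and that
\begin{equation}
\label{eq:block}
\int_{s < |t| \le 2s} e^{f(|t|)}\,G(dt) \le A \max\Big\{s^{-2},\ e^{-h(s)} \max_{[s,2s]}
e^{f}\Big\}
\end{equation}
for all $s \ge 12$ and all $f(t) = \lambda t - \beta t^2$ with $\lambda, \beta \ge 0$. Then,
for all $\mu, z \in \R$ and $\sigma > 0$,
\[
|m_{G,\sigma}(\mu + \sigma z)| \le C A (1 + |\mu|) \Big(1 + \sum_{j=1}^\infty 2^{-j}
S_{2^{-j}\sigma}(z)\Big).
\]
In particular, this holds with $A = 1$ for every $G \in \cG_h$.
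\end{lemma}

\begin{proof}
Let $x = \mu + \sigma z$ and $b = 4|\mu| + 2$. Integrating over $[-2,2]$ only gives
$B_{G,\sigma}(x) \ge \frac12 e^{-(2|x| + 2)/\sigma^2}$. Hence the density of the posterior
with respect to $G$ is at most
\begin{equation}
\label{eq:density}
2\exp\pr{\frac{|z|(|t| + 2)}{\sigma} + \frac{|\mu|(|t|+2) + 2 - t^2/2}{\sigma^2}}.
\end{equation}
Fix $s \ge 6b \ge 12$ and let $\gamma = 1 - b/s \in [5/6, 1)$. For $|t| > s$, we have
\[
|t| + 2 \le (1 + b/s)|t| \le |t|/\gamma
\quad\text{and}\quad
|\mu|(|t| + 2) + 2 \le b|t|/2 \le (1-\gamma)t^2/2.
\]
The exponent in \eqref{eq:density} is therefore at most
\[
\frac{|z||t|}{\gamma\sigma} - \frac{\gamma t^2}{2\sigma^2} =
\gamma^{-3}\psi_z(\gamma^2|t|/\sigma).
\]
Let $p$ be the posterior probability of the block $\{s < |\theta| \le 2s\}$, and let $r =
s\sqrt{p/(2A)} \le s$. Since $\gamma^2 \ge 1/2$, \eqref{eq:block} provides some $v \in [s/2,
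2s]$ such that
\begin{equation}
\label{eq:r}
r^2/s^2 \le \max\big\{s^{-2},\ \exp\pr{\gamma^{-3}\psi_z(v/\sigma) - h(s)}\big\}.
\end{equation}

If $r \le 1$, then $sp = 2Ar^2/s \le 2A/s$. Suppose instead that $r > 1$, and let $\tilde r =
r^{\gamma^3} \in (1, s]$. The maximum in \eqref{eq:r} must then be its second term, so
\[
\psi_z(v/\sigma) \ge \gamma^3\pr{h(s) - 2\log(s/r)} \ge \gamma^3 h(r) \ge h(\tilde r).
\tag{By \eqref{eq:h}}
\]
Little is lost in passing from $r$ to $\tilde r$. Indeed, $1 - \gamma^3 \le 3b/s$, and hence
\[
r^2/\tilde r^2 \le s^{6b/s} \le 6b. \tag{$s^{1/s}$ decreases on $s \ge 6b$}
\]
Assign to the block the integer $j \ge 1$ for which $2^{1-j}s \le \tilde r < 2^{2-j}s$. Then
$h(2^{-j}v) \le h(\tilde r) \le \psi_z(v/\sigma)$, which means that $S_{2^{-j}\sigma}(z) \ge
2^{-j}v$. Thus
\begin{equation}
\label{eq:charge}
s \le 2^{j+1}S_{2^{-j}\sigma}(z)
\quad\text{and}\quad
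sp \le 12Ab\,\tilde r^2/s \le 192Ab\,4^{-j}s.
\end{equation}

Now take $s_i = 6b \cdot 2^i$ for $i \ge 0$, with block probabilities $p_i$, so that
$|m_{G,\sigma}(x)| \le 6b + 2\sum_i s_ip_i$. The blocks with $r \le 1$ contribute at most
$\sum_i 2A/s_i \le A/3$ to $\sum_i s_i p_i$. Because the $s_i$ are geometric, the first part of
\eqref{eq:charge} shows that the $s_i$ assigned to a given $j$ sum to at most
$2^{j+2}S_{2^{-j}\sigma}(z)$. By the second part,
\[
|m_{G,\sigma}(x)| \le 6b + A + 1536\,Ab \sum_{j=1}^\infty 2^{-j}S_{2^{-j}\sigma}(z).
\]
Finally, any $G \in \cG_h$ satisfies \eqref{eq:block} with $A = 1$ and has $G(|\theta| > 2)
\le 1/4$.
\end{proof}

In the worst case over $\cG_h$, this bound loses only a constant. The next result makes no
assumption on $F$, which need not be centered or have any moments.

\begin{theorem}
\label{thm:formula}
For every tail exponent $h$, every distribution $F$, and every $\bar\sigma \in (0,\infty]$,
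\[
\sup_{G_0 \in \cM,\ G_1 \in \cG_h,\ \sigma \le \bar\sigma} R_F(G_1,\sigma;G_0)
\ \asymp\ 1 + \sup_{\sigma \le \bar\sigma} \E\bk{S_\sigma(Z)^2}.
\]
The same is true if $G_1$ is required to be symmetric.
\end{theorem}

\begin{proof}
Write $\|\cdot\|$ for the $L^2$ norm. By Lemma~\ref{lemma:pointwise}, the independence of
$\theta$ and $Z$, and Minkowski's inequality,
\begin{equation}
\label{eq:minkowski}
\|m_{G_1,\sigma}(X)\| \le C\,\big\|1 + |\theta|\big\| \Big(1 + \sum_{j \ge 1}
2^{-j}\|S_{2^{-j}\sigma}(Z)\|\Big) \le C\Big(1 + \sup_{\sigma' \le \sigma}
\|S_{\sigma'}(Z)\|\Big).
\end{equation}
Together with $\|\theta\| \le 1$, this is the upper bound.

For the lower bound, $G_1 = \delta_0$ shows that the supremum is at least one. Taking $G_0 =
\delta_0$, it is then enough to find, for each $\sigma$, a symmetric $G \in \cG_h$ with
\begin{equation}
\label{eq:lower_goal}
S_\sigma(z) \le 4 + C\,|m_{G,\sigma/4}(\sigma z/4)| \quad \text{for all } z.
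\end{equation}
For $s > 0$, let
\[
\zeta(s) = \max\Big\{\frac{s}{\sigma},\ \frac{s}{2\sigma} + \frac{\sigma h(s)}{s}\Big\},
\]
so that $|z| \ge \zeta(s)$ if and only if $s \le \sigma|z|$ and $\psi_z(s/\sigma) \ge h(s)$.
For $i \ge 1$, let $a_i$ minimize the continuous function $\zeta$ on $[2^i, 2^{i+1}]$. Let $G$
put mass $w_i = \frac18 e^{-h(2^{i-1})}$ on each of $\pm a_i/4$, and the remaining mass on
zero. Since $a_i/4 \le 2^{i-1}$ and $w_{i+1} \le w_i/4$, we have $G(|\theta| > s) \le
\frac13e^{-h(s)}$ for all $s \ge 0$. Hence $G$ is a probability measure in $\cG_h$.

First, fix $i \ge 1$ and $z = \zeta(a_i)$. We claim that $m_{G,\sigma/4}(\sigma z/4) \ge
c2^i$. With $u_j = a_j/\sigma$, the unnormalized posterior weight of $\pm a_j/4$ is $w_je^{\pm
zu_j - u_j^2/2}$. Let
\[
\Lambda = \psi_z(u_i) \quad\text{and}\quad \Delta = \Lambda - h(2^{i-1}).
\]
The definition of $\zeta$ gives $zu_i/2 \le \Lambda \le zu_i$ and $\Lambda \ge h(2^i)$. In
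particular, $\Delta \ge h(2^i) - h(2^{i-1}) > 0$. The atom $a_i/4$ has weight $e^\Delta/8$.

Much smaller atoms cannot dominate it. Let $j = i - n \ge 1$ with $n \ge 5$. By convexity,
$h(2^{i-1}) - h(2^{j-1}) \le n\Delta$, and therefore
\begin{align*}
\psi_z(u_j) \le zu_j &\le 2^{2-n}\Lambda \tag{$u_j \le 2^{1-n}u_i$} \\
&\le 2^{2-n}\pr{h(2^{j-1}) + (n+1)\Delta} \\
&\le \tfrac12 h(2^{j-1}) + \Delta. \tag{$n \ge 5$}
\end{align*}
The weight of $a_j/4$ is thus at most $\frac18e^{-h(2^{j-1})/2}e^\Delta \le
2^{1-j}e^\Delta/8$, and these weights sum to at most $e^\Delta/4$. The atoms in $(-\infty,0]$
have total weight at most $1 \le e^\Delta$. Let $D \ge e^\Delta/8$ be the total weight of the
positive atoms with $j \ge i-4$. We have shown that $B_{G,\sigma/4}(\sigma z/4) \le 11D$.
Moreover, for $j \ge i - 4$, we have $zu_j \ge zu_i/32 \ge h(2)/32 \ge (\log 2)/16$. Pairing
each atom with its reflection,
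\[
m_{G,\sigma/4}(\sigma z/4) \ge \frac{1}{11D}\sum_{j \ge 1} \frac{a_j}{4}\,w_je^{\psi_z(u_j)}
\pr{1 - e^{-2zu_j}} \ge \frac{1 - 2^{-1/8}}{11}\,2^{i-6},
\]
as claimed.

Next, consider any $z$ with $S_\sigma(z) \ge 4$, and let $s = \min\{S_\sigma(z),
\sigma|z|\}$. By \eqref{eq:S_trivial}, $s \ge S_\sigma(z)/2 \ge 2$, so $s \in [2^i, 2^{i+1}]$
for some $i \ge 1$. Since $\psi_z$ is maximized at $|z|$ and $h$ is nondecreasing, we have
$\psi_z(s/\sigma) \ge h(s)$. Hence $|z| \ge \zeta(s) \ge \zeta(a_i)$. The function
$m_{G,\sigma/4}$ is odd, and it is nondecreasing by Lemma~\ref{lemma:monotone}. The claim then
yields $|m_{G,\sigma/4}(\sigma z/4)| \ge c2^i \ge cS_\sigma(z)/4$, which proves
\eqref{eq:lower_goal}.
\end{proof}

For polynomial tails, the formula reduces to \eqref{eq:W}, and three atoms suffice for the
lower bound. Priors with a small, distant atom are standard in sparse estimation
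\citep{dj1994}. \citet[Proposition 16]{chenwu2026} use them to bound regret from below over
moment classes.

\begin{theorem}
\label{thm:power}
For every $k \ge 2$ and every distribution $F$,
\[
\sup_{G_0 \in \cM,\ G_1 \in \cM_k,\ \sigma > 0} R_F(G_1,\sigma;G_0)\ \asymp\ 1 + W_k(F),
\]
with constants that depend on neither $k$ nor $F$.
\end{theorem}

\begin{proof}
Let $h(s) = k\max\{\log s, 0\}$, so that $\cM_k \subset \cG_h$. Substituting $z = \sqrt{2k\log
s}$ shows that the quantity $W$ in Lemma~\ref{lemma:weak} equals $W_k(F)$. That lemma, with
$\alpha = 0$, and Theorem~\ref{thm:formula} give the upper bound. The constant is free of $k$
because changing $k$ only multiplies $h$ by a scalar.

For the lower bound, fix $z \ge 1$ and let $a = e^{z^2/(2k)}$ and $\sigma = a/z$. Let $G_1$ put
mass $a^{-k}/2 = e^{-z^2/2}/2$ on each of $\pm a$, and the rest on zero. Then $G_1 \in \cM_k$,
and
\[
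m_{G_1,\sigma}(\sigma z) = a\,\frac{(1 - e^{-2z^2})/2}{1 - a^{-k} + (1 + e^{-2z^2})/2} \ge
\frac a5.
\]
As $m_{G_1,\sigma}$ is odd and nondecreasing,
\begin{equation}
\label{eq:three_point}
R_F(G_1, a/z; \delta_0) \ge \tfrac{1}{25}\,e^{z^2/k}\,\P(|Z| \ge z).
\end{equation}
The values $z < 1$ contribute at most $\sqrt e$ to $W_k(F)$, and the worst-case risk is at
least one.
\end{proof}

Two cases are of practical interest. In the first, the variance is understated. In the second,
the Gaussian likelihood is justified by the central limit theorem.

\begin{corollary}
\label{cor:examples}
Fix $k \ge 2$, and take worst cases over $G_0 \in \cM$ and $G_1 \in \cM_k$.
\begin{enumerate}
\item[(i)] Let $Z \sim \Norm(0,\rho)$. The worst-case risk is bounded in $\sigma$ if and only
if $\rho \le k/2$. If $\rho > k/2$, its supremum over $\sigma \le \bar\sigma$ is of order
\[
\bar\sigma^{\,2 - k/\rho}\,(\log\bar\sigma)^{(1 - k/\rho)/2}
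\]
as $\bar\sigma \to \infty$, with constants that depend on $(k,\rho)$.
\item[(ii)] Let $Z = n^{-1/2}(\xi_1 + \dots + \xi_n)$, where the $\xi_i$ are i.i.d.\ with mean
zero and variance one. The worst-case risk is bounded in $(\sigma, n)$ if and only if $\E
e^{t\xi_1} \le e^{kt^2/4}$ for all $t \in \R$. Otherwise, its supremum over $\sigma$ grows at
least exponentially in $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), let constants depend on $(k,\rho)$. For $z \ge 1$ we have $\P(|Z| \ge z) \asymp
z^{-1}e^{-z^2/(2\rho)}$, so the first claim follows from Theorem~\ref{thm:power}. Suppose $\rho
> k/2$. Let $z_*$ be the larger root of $e^{z^2/(2k)} = \bar\sigma z$, so that $z_*^2 \sim
2k\log\bar\sigma$. By \eqref{eq:three_point}, the worst-case risk at $\bar\sigma$ is at least a
constant times
\[
z_*^{-1}e^{z_*^2/k - z_*^2/(2\rho)} = \bar\sigma^{\,2-k/\rho}z_*^{1-k/\rho}.
\]
Conversely, for $\sigma \le \bar\sigma$, \eqref{eq:S_trivial} gives
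\[
\E\bk{S_\sigma(Z)^2} \le \E\big[e^{Z^2/k};\,|Z| \le z_*\big] + 4\bar\sigma^2\,\E\bk{Z^2;\,|Z| >
z_*} \le Cz_*^{-1}e^{z_*^2/k - z_*^2/(2\rho)},
\]
where the last step uses $1/k > 1/(2\rho)$. Now apply Theorem~\ref{thm:formula}.

For (ii), let $F_n$ be the law of $Z$. If the condition holds, Chernoff's bound gives
$W_k(F_n) \le 2$. Conversely, for any $t \ne 0$ and $\lambda = |t|\sqrt n$,
\[
\pr{\E e^{t\xi_1}}^n \le 1 + \int_0^\infty \lambda e^{\lambda z}\,\P(|Z| \ge z)\,dz \le 1 +
W_k(F_n)\,|t|\sqrt{\pi kn}\;e^{nkt^2/4}.
\]
If $\E e^{t\xi_1} > e^{kt^2/4}$, then $W_k(F_n)$ must grow at least exponentially.
\end{proof}

When $k = 2$, the condition in (ii) forces $\E\xi_1^3 = 0$. With only a variance bound on the
prior, any skewness in the underlying data therefore destroys uniformity. This does not
contradict the central limit theorem, since the least favorable $\sigma$ grows with $n$.
Indeed, \eqref{eq:S_trivial} and Theorem~\ref{thm:formula} always bound the risk by $C(1 +
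\sigma^2\E Z^2)$, so for noise with finite variance the failure occurs only when the signal is
weak.

Priors with lighter tails tolerate heavier noise. The criterion is again a bound on the tail of
$Z$, with an exception at Gaussian tails.

\begin{corollary}
\label{cor:weibull}
Let $\alpha > 0$ and $h(s) = \frac{2}{\alpha}\max\{s^\alpha - 1, 0\}$. Then $R_F$ is bounded
over $G_0 \in \cM$, $G_1 \in \cG_h$, and $\sigma > 0$ if and only if
\[
\sup_{z > 0}\,z^{4/\alpha}\,\P(|Z| \ge z) < \infty \quad (\alpha \ne 2),
\qquad\qquad
\E Z^2 < \infty \quad (\alpha = 2).
\]
\end{corollary}

\begin{proof}
The function $h$ is a tail exponent because $e^{\alpha u} - 1$ is convex and at least $\alpha
u$. For $\alpha \ne 2$, combine Theorem~\ref{thm:formula} with Lemma~\ref{lemma:weak}. For
$\alpha = 2$, \eqref{eq:S_trivial} gives $S_\sigma(z)^2 \le 1 + z^2/2$, while $h(s) \le s^2$
gives $S_1(z) \ge 2|z|/3$.
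\end{proof}

So far the least favorable prior has been allowed to change with $\sigma$, and one might hope
that a fixed prior does better. The next result says exactly which priors withstand an
understated variance. Its condition holds if $\E_{G_1}|\theta|^{2\rho} < \infty$, and it implies
that $\E_{G_1}|\theta|^p < \infty$ for all $0 < p < 2\rho$. For example, a rescaled Student prior
with $k > 2$ degrees of freedom satisfies it if and only if $\rho \le k/2$.

\begin{theorem}
\label{thm:window}
Let $F = \Norm(0,\rho)$ with $\rho > 1$, and fix $G_1 \in \cM$. Then $R_F(G_1,\sigma;G_0)$ is
bounded over $G_0 \in \cM$ and $\sigma > 0$ if and only if
\begin{equation}
\label{eq:window}
G_1\Big(s < |\theta| \le s + \frac{s}{\sqrt{\log s}}\Big) = O\pr{\frac{(\log
s)^{\rho/2}}{s^{2\rho}}} \quad \text{as } s \to \infty.
\end{equation}
\end{theorem}

\begin{proof}
Constants in this proof may depend on $(G_1,\rho)$. Suppose \eqref{eq:window} holds. Let $\eta
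= 4(\rho-1)/\rho$, let $h = 0$ on $[0,1]$, and let
\begin{equation}
\label{eq:h_rho}
h(s) = 2\rho\log s - \frac\rho2\log(1 + \eta\log s) \quad \text{for } s \ge 1.
\end{equation}
The map $u \mapsto h(e^u)$ is convex with right derivative $2$ at zero, so $h$ is a tail
exponent. For $s \ge 2$, the Gaussian tail bound gives
\[
s^2\,\P\big(|Z| \ge \sqrt{2h(s)}\big) \le C\,\frac{s^2e^{-h(s)/\rho}}{\sqrt{h(s)}} \le
C\sqrt{\frac{1 + \eta\log s}{2\log s}} \le C.
\]
Since $h(2s)/h(s) \to 1$, Lemma~\ref{lemma:weak} shows that $\sup_\sigma\E[S_\sigma(Z)^2] <
\infty$. The prior $G_1$ need not belong to $\cG_h$, even after rescaling. However, it satisfies
\eqref{eq:block} by Lemma~\ref{lemma:window}, and $G_1([-2,2]) \ge 3/4$ by Chebyshev's
inequality. Lemma~\ref{lemma:pointwise} therefore applies, and \eqref{eq:minkowski} bounds the
risk.

Conversely, suppose $R_F(G_1,\sigma;\delta_0) \le Q$ for all $\sigma$, where $Q > 0$. Let
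$\epsilon = 1/(5\rho)$. For large $s$, define $z$ by $\P(Z \ge z) = Q/(\epsilon s)^2$. Then
$z^{-1}e^{-z^2/(2\rho)} \asymp s^{-2}$, and so
\begin{equation}
\label{eq:z_s}
z^2 \sim 4\rho\log s \quad\text{and}\quad e^{-z^2/2} \asymp s^{-2\rho}(\log s)^{\rho/2}.
\end{equation}
Take $\sigma = s/z$. We must have $m_{G_1,\sigma}(s) \le \epsilon s$, since otherwise
monotonicity would make the risk exceed $Q$. With $L(t) = \exp\pr{z^2(t/s - t^2/(2s^2))}$, this
inequality reads
\begin{equation}
\label{eq:balance}
\int_{t > \epsilon s}(t - \epsilon s)L(t)\,G_1(dt) \le \int_{t \le \epsilon s}(\epsilon s -
t)L(t)\,G_1(dt).
\end{equation}
Consider the right side for large $s$. On $t \le \sqrt s$, we have $L(t) \le e^{z^2/\sqrt s} \le
2$. On $\sqrt s < t \le \epsilon s$, we have $L(t) \le e^{\epsilon z^2} \le s$ by
\eqref{eq:z_s}, and this range has prior mass at most $1/s$. As $\E_{G_1}|\theta| \le 1$, the
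right side of \eqref{eq:balance} is at most $2(\epsilon s + 1) + \epsilon s \le s$.

For the left side, let $J = (s, s + s/\sqrt{\log s}]$. On $J$, we have $t - \epsilon s \ge 4s/5$
and
\[
L(t) = \exp\pr{\frac{z^2}{2} - \frac{z^2(t-s)^2}{2s^2}} \ge \exp\pr{\frac{z^2}{2} -
\frac{z^2}{2\log s}} \ge ce^{z^2/2}.
\]
Hence $G_1(J) \le Ce^{-z^2/2}$. Since $F$ is symmetric, reflecting $G_1$ gives the same bound for
$G_1(-J)$. Now \eqref{eq:window} follows from \eqref{eq:z_s}.
\end{proof}

Because Lemma~\ref{lemma:pointwise} holds pointwise, it also covers a random noise level.
Suppose now that the noise is exactly Gaussian, but the Bayesian plugs in an estimated standard
error. That is, let
\[
X = \theta + \sigma\xi, \qquad \hat\sigma = \sigma U, \qquad \xi \sim \Norm(0,1), \qquad \nu U^2
\sim \chi^2_\nu,
\]
where $\theta \sim G_0$, $\xi$, and $U$ are independent.

\begin{theorem}
\label{thm:plugin}
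Fix $\nu > 0$ and $G_1 \in \cM$. Then $\E[(m_{G_1,\hat\sigma}(X) - \theta)^2]$ is bounded over
$G_0 \in \cM$ and $\sigma > 0$ if and only if $\E_{G_1}\exp(c|\theta|^{4/\nu}) < \infty$ for some
$c > 0$.
\end{theorem}

Thus a Gaussian prior needs $\nu \ge 2$ and a Laplace prior needs $\nu \ge 4$. No finite $\nu$ is
enough for a Student prior.

\begin{proof}
Constants in this proof may depend on $(G_1,\nu)$. We use that $\P(U \le u) \le Cu^\nu$ for all
$u > 0$, and that $\P(U \le u) \ge cu^\nu$ for $u \le 1$.

Suppose the exponential moment is finite, and let $h$ be as in Corollary~\ref{cor:weibull} with
$\alpha = 4/\nu$. After dividing both priors and $\sigma$ by a large constant, Markov's
inequality gives $G_1 \in \cG_h$. Apply Lemma~\ref{lemma:pointwise} with noise level $\sigma U$,
$\mu = \theta$, and $z = \xi/U$. As in \eqref{eq:minkowski}, we only need to bound $\E[S^2]$
uniformly in $\sigma$, where $S = S_{\sigma U}(\xi/U)$. If $s \le S \le 2s$ for some $s \ge 2$,
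then
\[
s \le 2\sigma|\xi| \quad\text{and}\quad cs^{4/\nu} \le h(s) \le h(S) \le \frac{2s|\xi|}{\sigma
U^2}.
\]
Given $\xi$, the second event has probability at most $Cs^{-2}(s|\xi|/\sigma)^{\nu/2}$. Summing
over $s = 2^i$,
\[
\E[S^2 \mid \xi] \le 4 + C\sum_{i \ge 1:\ 2^i \le 2\sigma|\xi|}\pr{2^i|\xi|/\sigma}^{\nu/2} \le 4
+ C|\xi|^\nu.
\]
The last expression is integrable and free of $\sigma$.

Conversely, suppose the risk at $G_0 = \delta_0$ is at most $Q > 0$ for all $\sigma$. For large
$\sigma$, choose $u$ so that $\P(\xi \ge 1, U \le u) = 65Q/\sigma^2$. Then $u \le
C\sigma^{-2/\nu}$. By Markov's inequality,
\[
\P\pr{|m_{G_1,\sigma U}(\sigma\xi)| > \sigma/8} \le 64Q/\sigma^2.
\]
Hence there are $0 < \tau \le \sigma u$ and $x \ge \sigma$ with $m_{G_1,\tau}(x) \le \sigma/8$.
By Lemma~\ref{lemma:monotone},
\[
\log B_{G_1,\tau}(\sigma) \le \frac{1}{\tau^2}\int_0^\sigma m_{G_1,\tau}(y)\,dy \le
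\frac{\sigma^2}{8\tau^2}. \tag{$B_{G_1,\tau}(0) \le 1$}
\]
On the other hand, $\sigma t - t^2/2 \ge 3\sigma^2/8$ for $t \in [\sigma/2, 3\sigma/2]$.
Therefore,
\[
G_1([\sigma/2, 3\sigma/2]) \le e^{-\sigma^2/(4\tau^2)} \le e^{-1/(4u^2)} \le
\exp(-c\sigma^{4/\nu}).
\]
The same bound holds on the negative half-line by reflection. Summing over $\sigma = 2^i$ gives
the exponential moment, with a smaller constant $c$.
\end{proof}

\begin{lemma}
\label{lemma:monotone}
For any prior $G$ and any $\sigma > 0$, we have $m_{G,\sigma} = \sigma^2(\log B_{G,\sigma})'$, and
$m_{G,\sigma}$ is nondecreasing.
\end{lemma}

\begin{proof}
Both facts are classical, and the first is Tweedie's formula. The factor $e^{-t^2/(2\sigma^2)}$
justifies differentiating under the integral. One derivative gives the identity. A second shows
that $\sigma^2m_{G,\sigma}'$ is the posterior variance.
\end{proof}

\begin{lemma}
\label{lemma:weak}
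Let $h$ be a tail exponent such that $h(2s)/h(s) \to 2^\alpha$ as $s \to \infty$, where $0 \le
\alpha < \infty$ and $\alpha \ne 2$. Let $W = \sup_{s > 1}s^2\,\P(|Z| \ge \sqrt{2h(s)})$. Then
\[
W \le \sup_{\sigma > 0}\E\bk{S_\sigma(Z)^2} \le 4 + C_hW,
\]
where $C_h$ depends only on the function $s \mapsto h(2s)/h(s)$ on $[2,\infty)$.
\end{lemma}

\begin{proof}
Write $\ell(s) = \sqrt{2h(s)}$. For $s > 1$ and $\sigma = s/\ell(s)$, we have $S_\sigma(z) \ge s$
whenever $|z| \ge \ell(s)$. This gives the first inequality.

For the second, fix $\sigma$. Let $K = \sup_{s \ge 2}\ell(2s)/\ell(s) \in (1,\infty)$, and for $i
\ge 1$ let
\[
y_i = \frac{2^i}{\sigma\ell(2^i)}, \qquad \lambda_i = \max\Big\{1, \frac{y_i + 1/y_i}{4}\Big\},
\qquad n_i = \lfloor\log_K\lambda_i\rfloor.
\]
Suppose $S = S_\sigma(z)$ lies in $[2^i, 2^{i+1}]$. Then $|z| \ge \ell(2^i)$ by
\eqref{eq:S_trivial}, and also
\[
|z| \ge \frac{S}{2\sigma} + \frac{\sigma\ell(S)^2}{2S} \ge \ell(2^i)\,\frac{y_i + 1/y_i}{4}.
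\]
Hence $|z| \ge K^{n_i}\ell(2^i) \ge \ell(2^{i+n_i})$. For $z = Z$, this has probability at most
$4^{-i-n_i}W$. With $d = \log_K 4$, it follows that
\[
\E\bk{S_\sigma(Z)^2} \le 4 + 4W\sum_{i \ge 1}4^{-n_i} \le 4 + 4^{2+d}\,W\sum_{i \ge 1}e^{-d|\log
y_i|}.
\]
The ratio $y_{i+1}/y_i = 2\ell(2^i)/\ell(2^{i+1})$ does not depend on $\sigma$, and it tends to
$2^{1-\alpha/2} \ne 1$. Beyond an index that does not depend on $\sigma$, the sequence $\log y_i$
is therefore monotone, with steps bounded away from zero. The last sum is thus bounded uniformly
in $\sigma$.
\end{proof}

\begin{lemma}
\label{lemma:window}
Let $\rho > 1$ and let $h$ be given by \eqref{eq:h_rho}. If $G_1$ satisfies \eqref{eq:window},
then it satisfies \eqref{eq:block} for some finite $A$.
\end{lemma}

\begin{proof}
Constants may depend on $(G_1,\rho)$. Fix $s \ge 12$, and cut $(s,2s]$ into $n =
\lceil\sqrt{\log 2s}\rceil$ half-open intervals of equal length. An interval with left endpoint
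$t$ has length $s/n \le t/\sqrt{\log t}$. By \eqref{eq:window}, it contains $|\theta|$ with
probability at most $Ce^{-h(s)}$.

Let $f(t) = \lambda t - \beta t^2$ attain its maximum $M$ over $[s,2s]$ at $t_0$. If $M \le
(\rho-1)\log s$, the integral in \eqref{eq:block} is at most
\[
Cne^{-h(s)}s^{\rho-1} \le Cs^{-\rho-1}(\log s)^{(\rho+1)/2} \le Cs^{-2}. \tag{$\rho > 1$}
\]
Suppose instead that $M > (\rho-1)\log s$. Expanding $f(0) = 0$ around $t_0$ gives $M \le
|f'(t_0)|t_0 + \beta t_0^2$. For $t \in [s,2s]$, optimality of $t_0$ gives $f'(t_0)(t-t_0) \le 0$.
Since also $|t-t_0| \le t_0 \le 2s$,
\[
M - f(t) = |f'(t_0)|\,|t-t_0| + \beta(t-t_0)^2 \ge M\,\frac{(t-t_0)^2}{t_0^2} \ge
M\,\frac{(t-t_0)^2}{4s^2}.
\]
For each $j \ge 0$, at most four of the intervals lie at a distance in $[js/n, (j+1)s/n)$ from
$t_0$. The integral in \eqref{eq:block} is therefore at most
\[
Ce^{-h(s)}e^M\sum_{j \ge 0}\exp\pr{-\frac{Mj^2}{4n^2}} \le Ce^{-h(s)}e^M,
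\]
because $M/n^2 \ge c$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Chen(2023)]{chen2023}
\textsc{Chen, J.} (2023). On the robustness of posterior means. arXiv:2303.08653, revised
version.

\bibitem[Chen(2024)]{chen2024}
\textsc{Chen, J.} (2024). Empirical Bayes when estimation precision predicts parameters.
arXiv:2212.14444, version of April 2024.

\bibitem[Chen et~al.(2026)]{cdi2026}
\textsc{Chen, J., Deb, N.} and \textsc{Ignatiadis, N.} (2026). Normal approximations in
nonparametric empirical Bayes. arXiv:2605.31599.

\bibitem[Chen and Wu(2026)]{chenwu2026}
\textsc{Chen, J.} and \textsc{Wu, Y.} (2026). Sharp regret--Hellinger bounds and optimal rates
for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

\bibitem[Dalalyan and Tsybakov(2008)]{dalalyan2008}
\textsc{Dalalyan, A.} and \textsc{Tsybakov, A.~B.} (2008). Aggregation by exponential
weighting, sharp PAC-Bayesian bounds and sparsity. \textit{Machine Learning}, \textbf{72},
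39--61.

\bibitem[Dawid(1973)]{dawid1973}
\textsc{Dawid, A.~P.} (1973). Posterior expectations for large observations.
\textit{Biometrika}, \textbf{60}, 664--667.

\bibitem[Donoho and Johnstone(1994)]{dj1994}
\textsc{Donoho, D.~L.} and \textsc{Johnstone, I.~M.} (1994). Minimax risk over $\ell_p$-balls
for $\ell_q$-error. \textit{Probability Theory and Related Fields}, \textbf{99}, 277--303.

\bibitem[Edwards et~al.(1963)]{els1963}
\textsc{Edwards, W., Lindman, H.} and \textsc{Savage, L.~J.} (1963). Bayesian statistical
inference for psychological research. \textit{Psychological Review}, \textbf{70}, 193--242.

\bibitem[Leung and Barron(2006)]{leung2006}
\textsc{Leung, G.} and \textsc{Barron, A.~R.} (2006). Information theory and mixing
least-squares regressions. \textit{IEEE Transactions on Information Theory}, \textbf{52},
3396--3410.

\end{thebibliography}

\end{document}
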